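# Efficient Nonparametric Estimation of Expected Shortfall by Hedging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Kernel smoothing does not lower the leading variance of the sample expected shortfall. We determine how far any estimator can lower it. The data are $n$ stationary, geometrically $\alpha$-mixing daily records of prices, observed discretely or continuously. They have more than two moments, and the loss density is bounded below near the value at risk. No volatility model is assumed, but the daily Sharpe ratio of every trading strategy is at most $\kappa/\sqrt n$ for a known $\kappa$. The asymptotic variance of the sample estimator splits into a part $\sigma_H^2$ that trading can hedge and a part $\sigma_U^2$ that it cannot. Around any martingale law in the interior of the model, the local minimax mean square error is asymptotic to $\{\sigma_U^2+R(\kappa)\sigma_H^2\}/n$, where $R(\kappa)$ is the minimax risk for a normal mean bounded by $\kappa$. One estimator attains this risk at all such laws. With no bound on the Sharpe ratio, the sample estimator is efficient. With $\kappa=0$, the new estimator has mean square error $o(1/n)$ in every complete market of the model.

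**Key words:** $\alpha$-mixing; Expected shortfall; Hedging; Intraday data; Local asymptotic minimax risk; Value at risk.

## 1. INTRODUCTION

Expected shortfall (ES) is the coherent companion of value at risk (VaR), and it is now the regulatory measure of market risk. Let $\{Y_t\}$ be stationary daily losses with distribution function $F$, and let $p\in(0,1)$ be a tail probability. The VaR and the ES are

$$\nu_p=\inf\{y:F(y)\ge 1-p\},\qquad \mu_p=E(Y_t\mid Y_t>\nu_p).\tag{1}$$

Only about $np$ of $n$ observations exceed the VaR. Estimates of the ES are therefore noisy, often more so than those of the VaR (Yamai and Yoshiba, 2005).

There have been several attempts to improve on the average of the largest losses without adopting a parametric model. Scaillet (2004) proposed a kernel estimator. Chen (2008) showed under geometric $\alpha$-mixing that it has the same leading variance as the sample ES. He also showed that the second order variance reduction which smoothing brings to the VaR (Chen and Tang, 2005) is absent. Yu, Ally, Yang and Hand (2010) studied bias corrections. Bartl and Eckstein (2024) obtained sub-Gaussian deviation bounds at the scale of the same variance. These works leave open whether that variance is a barrier for all estimators, and what has to be known about the market in order to pass it.

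We answer both questions. The sampling error of the sample ES is, to first order, the profit on a strip of call options on the daily losses, struck at the VaR. Part of this profit can be replicated by trading. If trading cannot earn much on average, the replicable part is mostly noise and can be subtracted. We prove that this is the only first order improvement available, and we find its exact size as a function of the largest Sharpe ratio in the market. The conditions are mixing, moments and a lower bound on the loss density. The hedge is learned from the data.

The improvement can be large. For martingale prices in a complete market, the error becomes $o_p(n^{-1/2})$. For Brownian prices observed $m$ times a day, the minimax variance constant is of order $1/m$ for the ES, and at least of order $1/\sqrt m$ for the VaR. With enough intraday data the ES is then the easier of the two to estimate.

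Several ingredients have precedents. Hedging gains serve as control variates in the simulation of known models (Potters, Bouchaud and Sestovic, 2001; Henderson and Glynn, 2002). The decomposition that we use is that of Föllmer and Sondermann (1986). Efficient estimation of expectations under moment restrictions was treated by Brown and Newey (1998) for independent data, and by Müller, Schick and Wefelmeyer (2001) for Markov chains. Penev (1991) and Greenwood and Wefelmeyer (1995) proved that empirical averages are efficient for unrestricted Markov chains. Hansen (1985) found the best variance among instrumental variable estimators for time series. Sharpe ratio bounds come from Cochrane and Saá-Requejo (2000), and moment conditions violated at order $n^{-1/2}$ were studied by Armstrong and Kolesár (2021). Dimitriadis and Halbleib (2022) estimate daily quantiles from intraday returns under a self-similarity assumption.

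Our lower bound applies to all estimators and needs no Markov structure. The main obstacle is that a general mixing process has no transition kernel whose perturbations are known to preserve stationarity and the mixing rate. We overcome it by perturbing a regenerating approximation of the process.

Section 2 defines the estimators and Section 3 gives the main results. Standard errors are treated in Section 4, and Section 5 computes the gain in two models. All proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

The record of day $t$ is a càdlàg path $Z_t=\{Z_t(u)\}_{0\le u\le1}$ in a Euclidean space, lying in a fixed measurable set of paths. Its first $q$ coordinates $X_t(u)$, with $X_t(0)=0$, are the cumulative returns of $q$ traded assets. Any other coordinates are side information. The loss $Y_t$ is a fixed measurable function of $Z_t$. Step paths with jumps at $1/m,\dots,1$ describe $m$ intraday returns, and $m=1$ describes daily data. We observe $Z_1,\dots,Z_n$.

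Put $\mathcal F_t=\sigma(Z_i:i\le t)$ and $\mathcal F_{t,u}=\mathcal F_{t-1}\vee\sigma\{Z_t(v):v\le u\}$. A *gain* on day $t$ is a finite sum of terms

$$H'\{X_t(v)-X_t(u)\},\tag{2}$$

where $u<v$ are rational and the position $H$ is bounded and $\mathcal F_{t,u}$-measurable. Let $\mathcal G$ be the space of gains on day 1. For a stationary law $Q$ of the records, define

$$\Lambda(Q)=\sup\{|E_QG|:G\in\mathcal G,\ E_QG^2\le1\}.$$

This is the largest daily Sharpe ratio, with the second moment in place of the variance. It vanishes exactly when the returns are martingales. We assume that $\Lambda(Q)\le\kappa/\sqrt n$, with $\kappa\in[0,\infty]$ known. If annual Sharpe ratios are at most $S$ and the sample spans $T$ years, then $\kappa$ is about $S\sqrt T$.

The sample VaR is the order statistic $\hat\nu_p=Y_{([n(1-p)]+1)}$. The sample ES is

$$\hat\mu_p=\hat\nu_p+n^{-1}\sum_{t=1}^n\hat g_t,\qquad \hat g_t=p^{-1}(Y_t-\hat\nu_p)_+ .$$

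It differs from the plain average of the exceedances only in the weight given to the boundary observation.

To construct the hedge, consider the terms (2) in which $H$ is a coordinate vector times the indicator of a rational box in finitely many past observations at rational times. List them as $G_t^{(1)},G_t^{(2)},\dots$, inserting zeros if necessary so that $G_t^{(i)}$ depends only on $Z_{t-i},\dots,Z_t$. By the monotone class theorem, the span of the $G_1^{(i)}$ is $L^2$-dense in $\mathcal G$ under every law with square integrable returns.

Let $k=\lceil\log n\rceil$ and $G_t=(G_t^{(1)},\dots,G_t^{(k)})'$. Write $\sum^*$ for summation over $k<t\le n-k$, and put $\bar g=\hat\mu_p-\hat\nu_p$. Define

$$\hat\Gamma=\frac1n\sum\nolimits^*G_tG_t',\qquad \hat c=\sum_{l=0}^k\frac1n\sum\nolimits^*G_t(\hat g_{t+l}-\bar g),\qquad \hat b=(\hat\Gamma+k^{-1}I)^{-1}\hat c,$$

$$\hat s=(\hat b'\hat c)^{1/2},\qquad \hat\tau=\max\{(\hat b'\hat\Gamma\hat b)^{1/2},k^{-1}\},\qquad \hat V=\frac{1}{\hat\tau\sqrt n}\sum\nolimits^*\hat b'G_t .$$

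Thus $\hat V$ is the standardized profit of a fitted hedge.

Let $R(\kappa)$ be the minimax mean square error for $\theta\in[-\kappa,\kappa]$ from one $N(\theta,1)$ observation, and let $\delta_\kappa$ be the minimax estimator. We use the following facts (Casella and Strawderman, 1981; Donoho, Liu and MacGibbon, 1990). The function $R$ is continuous, $R(\kappa)\le\kappa^2/(1+\kappa^2)$, and $R(\kappa)\to R(\infty)=1$. For finite $\kappa$, the least favorable prior has finite support and $\delta_\kappa$ is its posterior mean. Hence $\delta_\kappa$ is bounded and Lipschitz. For $\kappa\le1$, it equals $\kappa\tanh(\kappa x)$.

The *hedged ES estimator* is

$$\tilde\mu_p=\hat\mu_p-n^{-1/2}\,\Big[\hat s\{\hat V-\delta_\kappa(\hat V)\}\Big]_n,\tag{3}$$

where $[x]_n$ is $x$ clipped to $[-\log n,\log n]$. For $\kappa=\infty$ we set $\tilde\mu_p=\hat\mu_p$.

## 3. MAIN RESULTS

Let $\alpha(l)$ be the supremum of $|Q(A\cap B)-Q(A)Q(B)|$ over $A\in\mathcal F_0$ and $B\in\sigma(Z_t:t\ge l)$. Fix $\rho\in(0,1)$ and $r>2$. Let $\mathcal P(K)$ be the class of stationary laws satisfying the following conditions.

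(i) $\alpha(l)\le K\rho^l$ for all $l\ge1$.

(ii) $E|Y_1|^r\le K$, and $E|X_1(u)|^r\le K$ for all $u$.

(iii) $F$ is absolutely continuous on $[\nu_p-1/K,\nu_p+1/K]$, with density at least $1/K$ there.

Put $g_t=p^{-1}(Y_t-\nu_p)_+$. The asymptotic variance of $\sqrt n\,\hat\mu_p$ is $\sigma^2=\sum_{l\in\mathbb Z}\operatorname{Cov}(g_0,g_l)$. Conditions (i) and (ii) make $\|E(g_l\mid\mathcal F_0)-Eg_l\|_2$ decay geometrically. The martingale decomposition of Gordin (1969) therefore gives

$$\sigma^2=ED^2,\qquad D=\sum_{l\ge1}\{E(g_l\mid\mathcal F_1)-E(g_l\mid\mathcal F_0)\}.$$

The variable $D$ is the change on day 1 in the value of a perpetual strip of options paying $g_1,g_2,\dots$.

Suppose that $\Lambda(P)=0$. Let $D_H$ be the projection of $D$ on the $L^2(P)$ closure $\bar{\mathcal G}$ of $\mathcal G$, and let $D_U=D-D_H$. Define

$$\sigma_H^2=ED_H^2,\qquad \sigma_U^2=ED_U^2=\inf_{G\in\mathcal G}E(D-G)^2 .$$

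Then $\sigma^2=\sigma_H^2+\sigma_U^2$.

Let $d(P,Q)=\sum_{j\ge1}2^{-j}d_j(P,Q)$, where $d_j$ is the total variation distance between the laws of $j$ consecutive records. We measure risk over

$$\mathcal U_n(P,\varepsilon)=\{Q\in\mathcal P(K):d(P,Q)\le\varepsilon,\ \Lambda(Q)\le\kappa/\sqrt n\}.$$

In the theorems, $\sigma^2$, $\sigma_H^2$ and $\sigma_U^2$ are computed under $P$.

**Theorem 1.** *Let $P\in\mathcal P(K')$ for some $K'<K$, and let $\Lambda(P)=0$. For every $\kappa\in[0,\infty]$ and $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{Q\in\mathcal U_n(P,\varepsilon)}nE_Q\{T_n-\mu_p(Q)\}^2\ \ge\ \sigma_U^2+R(\kappa)\sigma_H^2,\tag{4}$$

*where the infimum is over all estimators. If $\kappa=\infty$, the bound $\sigma^2$ holds without the assumption $\Lambda(P)=0$. If $F$ has a derivative $f(\nu_p)$ at $\nu_p$ under $P$, the same statements hold for estimating $\nu_p(Q)$, with $g_t$ replaced by $I(Y_t>\nu_p)/f(\nu_p)$.*

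**Theorem 2.** *Let $P\in\mathcal P(K)$ and $\Lambda(P)=0$. For every $\kappa\in[0,\infty]$,*

$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal U_n(P,\varepsilon)}nE_Q\{\tilde\mu_p-\mu_p(Q)\}^2\ \le\ \sigma_U^2+R(\kappa)\sigma_H^2 .\tag{5}$$

*For $\hat\mu_p$ the corresponding limit equals $\sigma^2$, and for $\kappa=\infty$ this holds without the assumption $\Lambda(P)=0$. Whatever the value of $\Lambda(Q)$, the mean square error of $\tilde\mu_p$ is $O(n^{-1}\log^2n)$ uniformly over $Q\in\mathcal P(K)$.*

Under the assumptions of Theorem 1, the two theorems identify the local minimax risk. The estimator (3) does not depend on $P$, $K$, $\rho$ or $r$.

The case $\kappa=\infty$ extends the conclusion of Chen (2008) from the kernel estimator to every estimator: if only (i)–(iii) are known, the sample ES is efficient. Any finite bound on the Sharpe ratio changes this conclusion. The sample ES then has excess risk $\{1-R(\kappa)\}\sigma_H^2\ge\sigma_H^2/(1+\kappa^2)$.

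Call a martingale law *complete* if every square integrable $\mathcal F_1$-measurable variable $\xi$ satisfies $\xi-E(\xi\mid\mathcal F_0)\in\bar{\mathcal G}$. Then $\sigma_U=0$, and Theorem 2 gives the following.

**Corollary 1.** *If $P\in\mathcal P(K)$ is a complete martingale law and $\kappa=0$, then $E_P(\tilde\mu_p-\mu_p)^2=o(1/n)$.*

For example, suppose that the record is a single return path and is a strong solution of $dX=a\,dW$. Here $W$ is a Brownian motion, and $a$ is a predictable functional of past prices, bounded away from zero and infinity. Itô's representation theorem shows that such a law is complete. Subject to (i)–(iii), the corollary applies however $a$ depends on the path, and $a$ need not be known.

These results are asymptotic, and no uniform rate over all complete markets is claimed. The list of strategies and the choice of $k$ are designed for the proof. In small samples one would want a better informed list.

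## 4. STANDARD ERRORS

The quantities that define the hedge also give its standard error. Let

$$\hat\sigma^2=\sum_{|l|\le k}\frac1n\sum\nolimits^*(\hat g_t-\bar g)(\hat g_{t+l}-\bar g),\qquad \hat\sigma_U^2=(\hat\sigma^2-\hat s^2)_+ .$$

**Theorem 3.** *Let $P\in\mathcal P(K)$, $\Lambda(P)=0$ and $\kappa=0$. Under $P$,*

$$\sqrt n(\tilde\mu_p-\mu_p)\xrightarrow{d}N(0,\sigma_U^2),\qquad \hat s^2\xrightarrow{p}\sigma_H^2,\qquad \hat\sigma_U^2\xrightarrow{p}\sigma_U^2 .$$

When $\sigma_U>0$, the usual normal interval with standard error $\hat\sigma_U/\sqrt n$ is therefore asymptotically valid.

## 5. EXAMPLES

In this section the record is the return path of one asset, $Y_t=X_t(1)$, and $p<1/2$. Let $W_t$ be independent standard Brownian motions. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail probability.

The first example shows how the bound depends on the sampling frequency.

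**Proposition 1.** *Let $X_t(u)=W_t([mu]/m)$. For the ES,*

$$\sigma_U^2\le\frac{1-p}{pm}\quad\text{for all }m,\qquad \sigma_U^2\sim\frac{1-p}{2pm}\quad\text{as }m\to\infty .$$

*For the VaR, $\liminf_{m\to\infty}\sqrt m\,\sigma_U^2\ge\{2\sqrt\pi\,\phi(\nu_p)\}^{-1}$.*

These are the known orders of the discrete hedging error for calls and for digital options (Gobet and Temam, 2001). Theorem 1 turns them into limits on every estimator.

At $p=0.025$ the sample ES has $\sigma^2\approx10.2$. With $m=78$ five-minute returns, the minimax constant is at most $0.5$ for $\kappa=0$ and at most $2.5$ for $\kappa=1/2$.

The second example is an incomplete market, observed continuously.

**Proposition 2.** *Let $X_t(u)=v_tW_t(u)$, where $\{v_t\}$ is positive, stationary, geometrically $\alpha$-mixing and independent of the Brownian motions, with $Ev_t^r<\infty$. Put $C_t=E(g_t\mid v_t)$. Then*

$$\sigma_U^2=\sum_{l\in\mathbb Z}\operatorname{Cov}(C_0,C_l),\qquad \sigma_H^2=E\operatorname{Var}(g_1\mid v_1)\ge(1-1/\pi)Eg_1^2 .$$

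*If the $v_t$ are independent, then $\sigma_U^2\le\sigma^2/\pi$. If in addition $v_t^2$ is exponential with mean 2, then $\sigma^2=2/p-1$, whereas $\sigma_U^2=p^{\sqrt2-2+o(1)}$ as $p\to0$.*

With independent volatilities and $\kappa=0$, hedging thus removes at least 68% of the variance, whatever the law of the volatility. In the exponential case the losses are Laplace distributed, and the variance constant grows like $p^{-0.59}$ instead of $p^{-1}$.

## APPENDIX: PROOFS

We drop the subscript $p$ from $\nu_p$, $\mu_p$ and their estimators. We use the standard inequalities for variables $\xi,\xi'$ that depend on records $l$ days apart (Rio, 2017). Their covariance is at most $C\alpha(l)^{1-2/r}\|\xi\|_r\|\xi'\|_r$ in absolute value. It is also at most $4\alpha(l)\|\xi\|_\infty\|\xi'\|_\infty$, and at most $\alpha(l)$ if both take values in $[0,1]$.

A quantity is *polylogarithmic* if it is $O(k^C)$ for some $C$. A sequence $\xi_n$ is *small* if $Q(|\xi_n|>n^{-\beta})\le Cn^{-\beta}$ for some $\beta>0$. Both notions are uniform over the laws under consideration. By Markov's inequality, a small sequence remains small when multiplied by a variable of polylogarithmic $L^1$ norm.

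Under a law $Q$, put

$$\Gamma=EG_0G_0',\qquad c=\sum_{l=0}^k\operatorname{Cov}(G_0,g_l),\qquad b=(\Gamma+k^{-1}I)^{-1}c,$$

and let $M_t=b'G_t$, $s^2=b'c$, $\tau^2=EM_0^2$ and $\tau_+=\max(\tau,k^{-1})$. The norms $|c|$, $|b|$ and $\|M_0\|_r$ are polylogarithmic. Moreover,

$$\tau\le s,\qquad s^2=\max_{x\in\mathbb R^k}\{2x'c-x'\Gamma x-|x|^2/k\}.\tag{A.1}$$

Finally, let $A_n=n^{-1/2}\sum_{t=1}^n(g_t-Eg_t)$ and $B_n=n^{-1/2}\sum^*M_t$.

**Lemma 1.** *Uniformly over $\mathcal P(K)$, $\hat\nu-\nu$ is small, $EA_n^2-\sigma^2\to0$, and $\|\sqrt n(\hat\mu-\mu)-A_n\|_2\to0$.*

*Proof.* The second assertion follows from the covariance inequality. Let $F_n$ be the empirical distribution function of the losses. We have $\operatorname{Var}F_n(y)\le C/n$. For large $n$, condition (iii) gives $|F(\nu\pm n^{-1/4})-(1-p)|\ge n^{-1/4}/K$. Chebyshev's inequality then yields $Q(|\hat\nu-\nu|>n^{-1/4})\le Cn^{-1/2}$.

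At least $n\min(p,1-p)$ losses have absolute value $|\hat\nu|$ or more. Hence $\|\hat\nu\|_r\le C$, and $\|\hat\nu-\nu\|_{r'}\to0$ for $2<r'<r$.

Let $F^*$ be a distribution function with finite mean, a $(1-p)$-quantile $\nu^*$ and ES $\mu^*$. The convex function $y\mapsto y+p^{-1}\int(z-y)_+dF^*(z)$ has minimum $\mu^*$ at $\nu^*$ (Rockafellar and Uryasev, 2002). It has subgradient $\{F^*(y)-(1-p)\}/p$ at $y$. Therefore

$$0\le\nu+p^{-1}\!\int(z-\nu)_+dF^*(z)-\mu^*\le p^{-1}|\nu^*-\nu|\,|F^*(\nu)-(1-p)|.\tag{A.2}$$

Take $F^*=F_n$. Under (i), every moment of $\sqrt n\{F_n(\nu)-(1-p)\}$ is uniformly bounded (Yokoyama, 1980; Rio, 2017, Chapter 2). Hölder's inequality completes the proof. $\square$

**Lemma 2.** *Uniformly over $\mathcal P(K)$, the differences $\hat b-b$, $\hat s-s$, $\hat\tau-\tau_+$ and $\hat\sigma^2-\sigma^2$ are small.*

*Proof.* Let $\xi_t$ be stationary, depend on $Z_{t-k},\dots,Z_{t+k}$, and satisfy $\|\xi_t\|_{r/2}\le C$. Truncate it at $n^{1/4}$. The average of the truncated variables has variance $O(kn^{-1/2})$. The discarded part has $L^1$ norm $O(n^{-(r/2-1)/4})$. So $E|n^{-1}\sum^*\xi_t-E\xi_0|\le Cn^{-\beta}$ for some $\beta>0$.

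Apply this to the $G_t^{(i)}$, to $g_t$, and to their pairwise products at lags up to $k$. There are polylogarithmically many such averages. Since $|\hat g_t-g_t|\le|\hat\nu-\nu|/p$, Lemma 1 shows that $\hat\Gamma-\Gamma$ and $\hat c-c$ are small. The same holds for $\hat\sigma^2-\sigma^2$, because the autocovariances beyond lag $k\ge\log n$ have a small sum.

Both regularized matrices have inverses of norm at most $k$, so $\hat b-b$ is small. The remaining assertions follow from $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. $\square$

**Lemma 3.** *Let $\kappa<\infty$. Uniformly over $Q\in\mathcal P(K)$ with $\Lambda(Q)\le\kappa/\sqrt n$, we have $|EB_n|\le\kappa\tau$, and $\operatorname{Var}B_n-\tau^2$ and $\operatorname{Cov}(A_n,B_n)-s^2$ are small. Along any sequence of such laws for which the mean and covariance matrix of $(A_n,B_n)$ converge, this pair has the corresponding normal limit.*

*Proof.* Since $M_1$ is a gain, $|EM_1|\le\kappa\tau/\sqrt n$. This proves the first assertion.

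Let $\xi$ be $g_0$ or $M_0$, and let $l\ge1$. Then $\xi I(|\xi|\le n^{1/4})M_l$ is a gain on day $l$. Hence

$$|E\xi M_l|\le\kappa n^{-1/4}\tau+\|\xi I(|\xi|>n^{1/4})\|_2\,\tau ,$$

which is small. We use this bound for $l\le2k$ and the covariance inequality for $l>2k$. It follows that $\sum_{l\ge1}|\operatorname{Cov}(\xi,M_l)|$ is small. The sum $\sum_{l>k}|\operatorname{Cov}(M_0,g_l)|$ is small too, and $\sum_{l=0}^k\operatorname{Cov}(M_0,g_l)=s^2$. These facts give the variance and the covariance.

For normality, consider a fixed linear combination of $g_t-Eg_t$ and $M_t-EM_t$. Its $L^r$ norm and the sum of its absolute autocovariances are polylogarithmic. Use blocks of length $N=[n^\beta]$, with $0<\beta<(r-2)/(2r-2)$, separated by gaps of length $k+k^2$.

The terms outside the blocks number $O(nk^2/N+N)$, so their sum has variance $o(n)$. The block sums depend on records at least $k^2$ days apart. Replacing them by independent copies changes the characteristic function of their total by $O(n\rho^{k^2})$, and its variance by $o(n)$. The Lyapunov sum for the copies is at most a polylogarithmic multiple of $n^{1-r/2}N^{r-1}$, which tends to zero. $\square$

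The next lemma supplies bounded scores that preserve the martingale property. It uses a theorem of Yor (1978); see Delbaen and Schachermayer (1999) for the vector case. The theorem says the following. Suppose that stochastic integrals with respect to a given martingale are uniformly integrable martingales, and that their terminal values converge in $L^1$. Then the limit is the terminal value of another such integral.

**Lemma 4.** *Let $P\in\mathcal P(K)$ and $\Lambda(P)=0$. Let $\mathcal N$ be the space of $\xi\in L^2(\mathcal F_1)$ that satisfy $E(\xi\mid\mathcal F_0)=0$ and are orthogonal to $\mathcal G$. Then the bounded elements of $\mathcal N$ are dense in $\mathcal N$.*

*Proof.* Let $\xi\in\mathcal N$ be orthogonal to all bounded elements of $\mathcal N$. We must show that $\xi=0$. Those bounded elements form the annihilator of the subspace $\mathcal G+L^\infty(\mathcal F_0)$ of $L^1(\mathcal F_1)$. By the Hahn–Banach theorem, $\xi$ lies in the $L^1$ closure of this subspace. Conditioning on $\mathcal F_0$ shows that $\xi$ is in fact an $L^1$ limit of gains.

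The process $X_1$ is a square integrable martingale for the usual augmentation of $\{\mathcal F_{1,u}\}$. By Yor's theorem, $\xi=\int_0^1H'dX_1$ for a predictable $H$ whose integral is a uniformly integrable martingale. This martingale is square integrable because $\xi$ is. Hence $\int_0^1I(|H|\le j)H'dX_1\to\xi$ in $L^2$ as $j\to\infty$.

Integrals of bounded predictable processes belong to $\bar{\mathcal G}$, because the positions in (2) generate the predictable $\sigma$-field on $(0,1]$ up to null sets. Thus $\xi\in\bar{\mathcal G}\cap\mathcal N=\{0\}$. $\square$

We now construct the least favorable laws.

**Lemma 5.** *Let $P\in\mathcal P(K')$ with $K'<K$. Let $\zeta=(\zeta_1,\zeta_2)'$ be bounded and $\mathcal F_1$-measurable, with $E(\zeta\mid\mathcal F_0)=0$ and $E\zeta\zeta'=I$. Fix $\lambda\in(0,1)$ and an integer $L\ge1$, and put $w=1-(1-\lambda)^L$. For $e\in\mathbb R^2$ near zero there are stationary laws $Q_e$ with the following properties, where $C$ does not depend on $e$.*

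*(a) The law of $Z_1$ under $Q_e$ has a density within $C|e|$ of one with respect to its law under $P$. For square integrable $\psi_t=\psi(Z_t)$,*

$$E_{Q_e}\psi_1-E_P\psi_1=w\,e'\sum_{l\ge0}(1-\lambda)^lE_P(\zeta\psi_{1+l})+O(|e|^2).$$

*(b) $Q_e\in\mathcal P(K)$ and $d(P,Q_e)\le\lambda+C|e|$.*

*(c) If $\Lambda(P)=0$ and $\zeta_1$ is orthogonal to $\mathcal G$, then $\Lambda(Q_e)\le\sqrt w\,|e_2|(1+C|e|)$.*

*(d) The sample $Z_1,\dots,Z_n$ is a function of a larger observation whose log likelihood ratio of $e=\theta/\sqrt{nw}$ to $e=0$ is $\theta'\Delta_n-|\theta|^2/2+o_p(1)$. Here $\Delta_n\xrightarrow{d}N(0,I)$ under $e=0$.*

*The same holds for scalar $\zeta$, with either coordinate omitted.*

*Proof.* Let $\zeta^{(i)}$ be $\zeta$ shifted to day $i$, and put

$$\Pi_a=\prod_{i=1}^{\min(a,L)}(1+e'\zeta^{(i)}).$$

This is a positive $P$-martingale, and $|\Pi_a-1|\le C|e|$. Let $P_e$ have density $\Pi_L$ with respect to $P$.

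Take independent two-sided sequences $Z^{[j]}$, $j\in\mathbb Z$, each with law $P_e$. Independently, mark each day with probability $\lambda$. Let $j_t$ be the last marked day up to and including $t$, and let $a_t=t-j_t+1$. Define $Q_e$ as the law of the spliced sequence $\{Z^{[j_t]}_{a_t}\}$. It is stationary, and $a_t$ equals $a$ with probability $\lambda(1-\lambda)^{a-1}$.

(a) The density bound follows from the bound on $\Pi_L$. Also

$$E_{Q_e}\psi_1=\sum_{a\ge1}\lambda(1-\lambda)^{a-1}E_P(\Pi_a\psi_a).$$

Expand $\Pi_a$ to first order in $e$ and interchange the sums. The factor $w$ arises as $\sum_{i\le L}\lambda(1-\lambda)^{i-1}$.

(b) By (a), the VaR moves by $O(|e|)$, and (ii) and (iii) hold with constant $K$ for small $e$. Unless one of the days $2,\dots,j$ is marked, the first $j$ records come from a single copy. Hence $d_j(P,Q_e)\le(j-1)\lambda+C|e|$, which gives the bound on $d$.

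It remains to check (i). Let $a,l\ge1$, and let $\xi,\xi'$ take values in $[0,1]$. Suppose that $\xi$ is $\mathcal F_a$-measurable and that $\xi'$ depends on the records from day $a+l$ onward. Put $\Xi=\Pi_L-1$. The variables $\Xi$ and $\Xi\xi$ are $\mathcal F_{a+L}$-measurable and bounded by $C|e|$. Using the covariance inequality for $l>L$ and the trivial bound for $l\le L$, we obtain

$$|E_{P_e}\xi'-E_P\xi'|=|\operatorname{Cov}_P(\Xi,\xi')|\le C|e|\rho^l,\qquad |\operatorname{Cov}_P(\Xi\xi,\xi')|\le C|e|\rho^l.\tag{A.3}$$

Moreover,

$$\operatorname{Cov}_{P_e}(\xi,\xi')=\operatorname{Cov}_P(\xi,\xi')+\operatorname{Cov}_P(\Xi\xi,\xi')+E_{P_e}\xi\,(E_P\xi'-E_{P_e}\xi').$$

This covariance is therefore at most $(K'+C|e|)\rho^l$ in absolute value.

Now let $A$ and $B$ be events of the spliced sequence that depend on days up to $0$ and on days from $l$ onward, respectively. Condition on all the marks. If one of the days $1,\dots,l$ is marked, $A$ and $B$ are conditionally independent. Otherwise they share exactly one copy. After the other copies are integrated out, the preceding bound applies to their conditional covariance.

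The conditional probability of $A$ depends only on the marks up to day $0$. If one of the days $1,\dots,l$ is marked, the conditional probability of $B$ depends only on later marks. If none is marked, (A.3) and the stationarity of $P$ put it within $C|e|\rho^l$ of a function of the later marks. The two conditional probabilities thus have covariance at most $C|e|\rho^l$ in absolute value.

Adding the two contributions gives $\alpha(l)\le(K'+C|e|)\rho^l$. This is at most $K\rho^l$ for small $e$.

(c) Let $G$ be a gain on day 1 for the spliced sequence. Fix the marks and all copies except the one in use on day 1, and write $a=a_1$. Then $G$ and $\Pi_{a-1}G$ are gains on day $a$ for that copy. Under $P$, gains have mean zero and are orthogonal to $\zeta_1^{(a)}$. Therefore

$$E_{P_e}G=E_P(\Pi_aG)=e_2I(a\le L)\,E_P(\Pi_{a-1}G\zeta_2^{(a)}).$$

The absolute value is at most $|e_2|I(a\le L)(1+C|e|)(E_{P_e}G^2)^{1/2}$. Integrate over the fixed variables and apply the Cauchy–Schwarz inequality, noting that $a_1\le L$ has probability $w$.

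(d) Reveal $a_1,\dots,a_n$. For each copy in use on days $1,\dots,n$, reveal also its entire history up to the last record used in the sample. The likelihood ratio is

$$\{1+O(|e|)\}\prod_{t=1}^n(1+e'\xi_t),\qquad \xi_t=I(a_t\le L)\,\zeta^{(a_t)}(Z^{[j_t]}).$$

The first factor accounts for the part of the initial copy that precedes day 1.

Under $e=0$, the $\xi_t$ are bounded martingale differences with $E\xi_t\xi_t'=wI$. They are stationary and ergodic, being a shift-equivariant function of the independent marks and copies. Expand the logarithm, and apply the ergodic theorem and the martingale central limit theorem with $\Delta_n=(nw)^{-1/2}\sum_t\xi_t$. $\square$

**Proof of Theorem 1.** Suppose first that $\sigma_U$ and $\sigma_H$ are positive. By Lemma 4, we can approximate $D_U/\sigma_U$ in $L^2$ by a bounded $\zeta_1\in\mathcal N$ of unit norm. Approximate $D_H/\sigma_H$ by truncating it, subtracting the conditional mean given $\mathcal F_0$, and orthonormalizing against $\zeta_1$. This gives a vector $\zeta$ as in Lemma 5, with $E(\zeta D)$ as close as we wish to $(\sigma_U,\sigma_H)'$. If either variance is zero, omit the corresponding coordinate.

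Take $\lambda<\varepsilon$, and put

$$\gamma=\sum_{l\ge0}(1-\lambda)^lE(\zeta g_{1+l}).$$

By dominated convergence, $\gamma\to E(\zeta D)$ as $\lambda\to0$. Apply (A.2) to the loss distribution under $Q_e$. The right side is $O(|e|^2)$, so Lemma 5(a) gives, for $e=\theta/\sqrt{nw}$,

$$\sqrt n\{\mu(Q_e)-\mu(P)\}\to\sqrt w\,\gamma'\theta .\tag{A.4}$$

Let $\pi_1$ and $\pi_2$ be finitely supported priors for $\theta_1$ and $\theta_2$. Require $\pi_2$ to be supported in $(-\kappa,\kappa)$, or at $0$ if $\kappa=0$. By Lemma 5(b) and (c), all the corresponding laws belong to $\mathcal U_n(P,\varepsilon)$ for large $n$. The minimax risk in (4) is therefore at least the Bayes risk for $\pi_1\times\pi_2$ based on the larger observation of Lemma 5(d).

Let $\ell_\theta$ be the likelihood ratios, and let $z_\theta$ be the left side of (A.4). With $\pi_\theta$ the prior weights, this Bayes risk is the expectation under $e=0$ of

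$$\sum_\theta\pi_\theta\ell_\theta z_\theta^2-\Big(\sum_\theta\pi_\theta\ell_\theta z_\theta\Big)^2\Big/\sum_\theta\pi_\theta\ell_\theta .$$

This is a nonnegative continuous function of the $\ell_\theta$ and $z_\theta$. By Lemma 5(d) and Fatou's lemma, the lower limit of the Bayes risk is at least the Bayes risk for $\sqrt w\,\gamma'\theta$ from one $N(\theta,I)$ observation.

The two coordinates are independent under the posterior. The latter risk is thus $w\{\gamma_1^2b(\pi_1)+\gamma_2^2b(\pi_2)\}$, where $b(\pi_i)$ is the one-dimensional Bayes risk. The suprema of $b(\pi_1)$ and $b(\pi_2)$ are $1$ and $R(\kappa)$. Let $L\to\infty$, then $\lambda\to0$, and finally $E(\zeta D)\to(\sigma_U,\sigma_H)'$. This proves (4).

If $\kappa=\infty$, use a single bounded score approximating $D/\sigma$. Neither Lemma 4 nor Lemma 5(c) is then needed, so $P$ need not be a martingale law.

For the VaR, let $F_e$ be the loss distribution under $Q_e$. Lemma 5(a) gives $F_e(y)-F_e(\nu)=\{1+O(|e|)\}\{F(y)-F(\nu)\}$, uniformly in $y$. Taking $y=\nu(Q_e)$ yields

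$$\nu(Q_e)-\nu=\{Q_e(Y_1>\nu)-p\}/f(\nu)+o(|e|).$$

This gives (A.4) with the stated replacement of $g_t$. The rest of the proof is unchanged. $\square$

**Proof of Theorem 2.** The last assertion follows from Lemma 1 and the clipping in (3). For the others, it suffices to consider an arbitrary subsequence of sample sizes, and laws $Q_n\in\mathcal P(K)$ with $\Lambda(Q_n)\le\kappa/\sqrt n$ and $d(P,Q_n)\to0$.

Condition (iii) gives $\nu(Q_n)\to\nu(P)$. By (ii), each fixed covariance of the $g_t$ and the $G_t^{(i)}$ converges to its value under $P$. By (i), the covariance series are geometrically dominated. Hence $\sigma^2(Q_n)\to\sigma^2$. With Lemma 1, this proves the assertions about $\hat\mu$ and the case $\kappa=\infty$.

Now let $\kappa<\infty$. Let $M$ be a fixed finite linear combination of the $G_1^{(i)}$. Insert its coefficients in (A.1) and pass to the limit. Since $E_P(M\mid\mathcal F_0)=0$, we have $\sum_{l\ge1}E_P(Mg_l)=E_P(MD)$. Thus $\liminf s^2\ge2E_P(MD)-E_PM^2$. The supremum of the right side over $M$ is $\sigma_H^2$, so

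$$\liminf s^2\ge\sigma_H^2 .\tag{A.5}$$

Put $V_n=B_n/\tau_+$. The vector $n^{-1/2}\sum^*G_t$ has polylogarithmic $L^2$ norm, because each coordinate of $EG_t$ is $O(n^{-1/2})$. By Lemma 2 and the Lipschitz property of $\delta_\kappa$, the difference between $\hat s\{\hat V-\delta_\kappa(\hat V)\}$ and $s\{V_n-\delta_\kappa(V_n)\}$ is small. After clipping, the difference is also bounded by $2\log n$, so it tends to zero in $L^2$. With Lemma 1, this gives

$$\Big\|\sqrt n(\tilde\mu-\mu)-A_n+\big[s\{V_n-\delta_\kappa(V_n)\}\big]_n\Big\|_2\to0 .\tag{A.6}$$

Lemma 3 and the Cauchy–Schwarz inequality give $s^2\le\|A_n\|_2\,\tau+o(1)$. Since $\tau\le s$, both $s$ and $\tau$ are bounded. Pass to a further subsequence along which $s\to s_*$, $\tau\to\tau_*$ and $EB_n$ converges.

If $s_*=0$, the correction in (A.6) tends to zero in $L^2$, because Lemma 3 bounds $\|V_n\|_2$. The normalized risk then tends to $\sigma^2$.

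If $s_*>0$, then $\tau_*>0$. By Lemma 3, $(A_n,V_n)$ converges to a normal pair $(A,V)$ with

$$A\sim N(0,\sigma^2),\qquad V\sim N(\theta,1),\qquad |\theta|\le\kappa,\qquad \operatorname{Cov}(A,V)=\chi:=s_*^2/\tau_*\ge s_* .$$

The second moments converge as well, so $A_n^2$ and $V_n^2$ are uniformly integrable. The normalized risk therefore tends to $J(s_*)$, where

$$J(x)=E\big[A-x\{V-\delta_\kappa(V)\}\big]^2 .$$

The variable $A-\chi(V-\theta)$ is centered and independent of $V$. Hence

$$J(\chi)=\sigma^2-\chi^2+\chi^2E\{\delta_\kappa(V)-\theta\}^2\le\sigma^2-\{1-R(\kappa)\}\chi^2 .$$

Since $J$ is convex, $J(0)=\sigma^2$ and $s_*\le\chi$, it follows that

$$J(s_*)\le\sigma^2-\{1-R(\kappa)\}s_*\chi\le\sigma^2-\{1-R(\kappa)\}s_*^2 .$$

In both cases, (A.5) bounds the limiting risk by $\sigma^2-\{1-R(\kappa)\}\sigma_H^2$. This is (5). $\square$

**Proof of Theorem 3.** Take $Q_n=P$ in the preceding proof. The covariance inequality gives

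$$s^2=E(M_1D)+o(1)\le\tau\sigma_H+o(1).$$

Together with $\tau\le s$ and (A.5), this shows that $s\to\sigma_H$ and $\tau\to\sigma_H$. If $\sigma_H>0$, the limit given by (A.6) is $A-\sigma_HV$, with $\theta=0$ and $\chi=\sigma_H$. Its law is $N(0,\sigma_U^2)$. If $\sigma_H=0$, the limit is $A$, which again has this law. Lemma 2 gives the consistency of $\hat s^2$ and $\hat\sigma_U^2$. $\square$

**Proof of Proposition 1.** The days are independent, so $D=g_1-Eg_1$. Let $\Psi(u)$ be the probability that two standard normal variables with correlation $u$ both exceed $\nu$. Then $\Psi(0)=p^2$ and $\Psi(1)=p$. The derivative

$$\Psi'(u)=\frac{\exp\{-\nu^2/(1+u)\}}{2\pi\sqrt{1-u^2}}$$

is positive and increasing on $[0,1)$.

For either payoff, let $H(u)$ be the integrand in its Itô representation with respect to $W_1$. Then $\sigma^2=\int_0^1EH(u)^2du$. Gaussian integration by parts shows that the best position over the step starting at $j/m$ is $H(j/m)$. Thus

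$$\sigma_U^2=\int_0^1EH(u)^2du-\frac1m\sum_{j=0}^{m-1}EH(j/m)^2 .$$

For the ES, $H(u)=p^{-1}\bar\Phi[\{\nu-W_1(u)\}/\sqrt{1-u}]$, and $EH(u)^2=\Psi(u)/p^2$. Consequently

$$mp^2\sigma_U^2=\int_0^1\Psi'(u)(\lceil mu\rceil-mu)\,du .$$

This is at most $p(1-p)$. It tends to $p(1-p)/2$, because $\Psi'$ is integrable.

For the VaR, $EH(u)^2=\Psi'(u)/\phi(\nu)^2$. Every step contributes a nonnegative amount to $\sigma_U^2$. As $u\to1$, we have $\Psi'(u)\sim\phi(\nu)/\{2\sqrt{\pi(1-u)}\}$. The last step alone therefore contributes $\{1+o(1)\}/\{2\sqrt{\pi m}\,\phi(\nu)\}$. $\square$

**Proof of Proposition 2.** The quadratic variation reveals $v_t$ immediately after the start of day $t$. Itô's formula gives

$$g_t-C_t=p^{-1}\int_0^1\bar\Phi\Big(\frac{\nu-X_t(u)}{v_t\sqrt{1-u}}\Big)\,dX_t(u).$$

The integrand is bounded and predictable, so $g_1-C_1\in\bar{\mathcal G}$. It follows that $D=(g_1-C_1)+D^C$, where $D^C$ is defined like $D$ from the sequence $\{C_t\}$.

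The variable $D^C$ depends only on the volatilities, and every gain has mean zero given the volatilities. Hence $D_U=D^C$ and $D_H=g_1-C_1$. This gives both variance formulas.

Let $\psi_j(x)=E(N-x)_+^j$ for a standard normal $N$. The logarithmic derivative of $\psi_1^2/\psi_2$ is $2(\psi_1^2-\bar\Phi\psi_2)/(\psi_1\psi_2)$, which is nonpositive by the Cauchy–Schwarz inequality. The ratio equals $1/\pi$ at zero. Since $\nu>0$, we obtain $EC_1^2\le Eg_1^2/\pi$. This proves the bound on $\sigma_H^2$. Under independence it also gives $\sigma_U^2=EC_1^2-(Eg_1)^2\le\sigma^2/\pi$.

In the exponential case, $Y_1$ has density $e^{-|y|}/2$. Thus $\nu=\log\{1/(2p)\}$, $Eg_1=1$ and $Eg_1^2=2/p$. Writing $x=v_1^2$, we have

$$\bar\Phi\{(\nu+1)/\sqrt x\}\le pC_1\le\sqrt x\,e^{-\nu^2/(2x)} .$$

For $0<\eta<1$, the inequality $\nu^2/x+(1-\eta)x/2\ge\nu\sqrt{2(1-\eta)}$ gives $E(pC_1)^2\le C_\eta e^{-\nu\sqrt{2(1-\eta)}}$. Restricting the expectation to $\sqrt2\nu\le x\le\sqrt2\nu+1$ gives the lower bound $e^{-\sqrt2\nu\{1+o(1)\}}$. Hence $E(pC_1)^2=p^{\sqrt2+o(1)}$, and $\sigma_U^2=EC_1^2-1=p^{\sqrt2-2+o(1)}$. $\square$
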